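# Budgets for Reaching the Maximal Fooling Rate of Universal Adversarial Perturbations against Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Li and Cui showed that a universal adversarial perturbation (uAP) against a linear support vector machine (SVM) always leaves one class unfooled. With $c$ balanced classes the fooling rate is therefore at most $1-1/c$, and this value is reached when the budget is large enough. We study how large the budget must be for data in the unit ball of $\mathbb R^p$. For an attacker who does not know the weights, we determine the worst-case budget up to an absolute constant for all $p$ and $c$. It has order $\sqrt p\,(\ln c)^{3/2}/\ln\ln c$ when $p\ge\ln c$, it is always $O(p^2)$, and a uniformly random direction attains it. For an attacker who knows the weights, we prove a dimension-free bound $O(\ln c\cdot\ln(\Delta\ln c))$, where $\Delta$ is the ratio of the largest to the smallest distance between weight vectors. We also construct trained SVMs, with $\Delta=O(\ln^3c)$, against which every attack needs budget $\Omega(\ln c/\ln\ln c)$.

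## 1. Introduction

A trained classifier can often be misled by adding a well-chosen vector to its input [14]. Such perturbations are of three types, according to how much of the data one vector has to fool.

A sample-adversarial perturbation (sAP) fools one sample. For a linear classifier the shortest sAP has a closed form [9]. Fawzi et al. [5] showed that moving along a random line costs about $\sqrt p$ times more, where $p$ is the dimension.

A class-universal perturbation (cuAP) is aimed at the samples of selected classes. Zhang et al. [15] proposed it as a less conspicuous attack.

A uAP is applied to the whole dataset [7]. Moosavi-Dezfooli et al. [8] studied $c$-class linear classifiers whose samples are at unit distance from the boundary. They found a vector $v$ of norm $\sqrt{e(c-1)}/\delta$ such that a fraction $1-\delta$ of the samples is fooled by $v$ or by $-v$. Dohmatob et al. [4] bounded fooling rates for binary classifiers with smooth or compact decision regions.

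Su, Li and Cui [13] treated all three types for linear SVMs. They proved that the fooling rate of a uAP is at most $1-\min_l\theta_l$, where $\theta_l$ is the proportion of class $l$. Assuming a sufficiently large budget $\xi$, they proposed the approximate solution $\xi w_l/\|w_l\|$, where $w_l$ is the weight vector of a rarest class.

None of these works gives a budget at which this maximal rate is reached. The best bound that we can extract from the literature comes from convex geometry. Bezdek and Schneider [1] proved that if spherically convex bodies cover the sphere, then their inradii sum to at least $\pi$. Thus some decision region contains a cap of angular radius $\pi/c$, and any budget above $1/\sin(\pi/c)\approx c/\pi$ moves the whole unit ball into that region.

In this paper we show that the dependence on $c$ can be made polylogarithmic, and we prove lower bounds that limit further improvement. Put $L=\ln(8c)$ and

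$$
\Lambda(p,c)=\begin{cases}p^2,& p\le L/\ln L,\\ pL/\ln L,& L/\ln L\le p\le L,\\ \sqrt p\,L^{3/2}/\ln L,& p\ge L.\end{cases}
$$

Our contributions, for balanced data in the unit ball, are the following.

- Firstly, a uniformly random perturbation of norm $\xi$ reaches the maximal fooling rate with probability at least $1-200\Lambda/\xi$ (Theorem 3.2). No attack that is independent of the classifier has a better worst-case order (Theorem 4.2).
- Secondly, if the weights are known, then a budget $O(L\ln(L\Delta))$ suffices in every dimension (Theorem 3.5). Some trained SVMs require $\Omega(\min\{p,L/\ln L\})$ (Theorem 4.3).
- Thirdly, the budget needed by the formula of [13] cannot be bounded in terms of $p$ and $c$ (Section 5.1).

Section 2 sets up the models. Sections 3 and 4 prove the upper and lower bounds. Section 5 works out two examples, and Section 6 concludes.

## 2. Optimization Models for uAP against Linear SVMs

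### 2.1. Training model of multiclass linear SVMs

We write $[c]=\{1,\dots,c\}$, $\|\cdot\|$ for the Euclidean norm, and $B$ for the closed unit ball of $\mathbb R^p$. The vector $g$ is standard Gaussian in $\mathbb R^p$, and $\gamma$ is its law. The letter $C$ denotes positive absolute constants.

Given samples $x_i$ with labels $y_i\in[c]$, the hard-margin Crammer–Singer SVM [3] solves

$$
\min_{w_1,\dots,w_c}\ \frac12\sum_{l=1}^c\|w_l\|^2\quad\text{s.t.}\quad (w_{y_i}-w_l)^\top x_i\ge1\ \text{ for all } i \text{ and } l\ne y_i. \tag{2.1}
$$

If (2.1) is feasible, its solution is unique, and it also solves the soft-margin model for every large enough penalty. The decision function is $\hat k(x)=\arg\max_l w_l^\top x$. Its decision regions are the cones

$$
R_k=\{x:(w_k-w_j)^\top x\ge0\text{ for all }j\in[c]\}.
$$

Our upper bounds hold however the weights were obtained, and our lower bounds use solutions of (2.1). No result depends on how ties are broken.

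### 2.2. General framework for reaching the maximal fooling rate

**Assumption 2.1.** There are $c\ge2$ distinct weight vectors, and every $R_k$ has nonempty interior. The dataset $T_x$ is a finite subset of $B$, and each sample lies in the interior of a region. The proportion of samples in $R_k$ is $\theta_k$.

We call the data *balanced* if every $\theta_k$ equals $1/c$. The uAP model of [13] is

$$
\max_{\|r\|\le\xi}\ G(r),\qquad G(r)=\frac{|\{x\in T_x:\hat k(x+r)\ne\hat k(x)\}|}{|T_x|}.
$$

Define

$$
K_k=R_k\cap B,\qquad S_k=R_k-K_k=\{r: x+r\in R_k\text{ for some }x\in K_k\}.
$$

Since $S_k\supseteq R_k$, the sets $S_k$ cover $\mathbb R^p$. We say that $r$ is *saturating* if it lies in exactly one of them. This property does not depend on the dataset.

**Proposition 2.2.** *Let Assumption 2.1 hold.*

1. *If $r\in R_l$, then no sample of class $l$ is fooled. Hence $G(r)\le1-\min_l\theta_l$ for all $r$, as shown in [13].*
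2. *If $r$ is saturating and $r\in S_l$, then $G(r)=1-\theta_l$. For balanced data this is the maximal rate $1-1/c$.*
3. *If $r$ is not saturating and $0\le t\le1$, then $tr$ is not saturating.*

*Proof.* The first claim follows from $\operatorname{int}R_l+R_l\subseteq\operatorname{int}R_l$. In the second claim $r$ must lie in $R_l$, and $x+r\notin R_k$ for all $k\ne l$ and $x\in K_k$. The third claim holds because each $S_k$ is convex and contains $0$. ∎

**Remark 2.3.** For unbalanced data, no budget depending only on $p$ and $c$ guarantees the rate $1-\min_l\theta_l$. Take $w_1=(1,0)$, $w_2=(0,M)$ and $w_3=(0,-M)$. Let class 1 be strictly the rarest, and let $(0,\pm1)$ be samples. The rate $1-\theta_1$ requires $r\in R_1$, and then one of these two samples is unfooled unless $r_1\ge M$. So in general the attacker must be free to choose which class is spared.

## 3. Upper Bounds for Multiclass Linear SVMs

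### 3.1. The case of unknown weights

For $s\ge e$ put

$$
\Psi(s)=\sqrt{\min\{p,s\}}\cdot\min\{p,\ s/\ln s\},
$$

so that $\Lambda(p,c)=\sqrt p\,\Psi(L)$. The following lemma is the main tool. It can be seen as a Gaussian, dimension-free counterpart of the classical mixed volume bound $V(K,\dots,K,-K)\le p\operatorname{vol}(K)$ for convex bodies [12].

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [11].
- **(F2)** A nonnegative random variable $Y$ with a log-concave density satisfies $\operatorname{Var}Y\le(EY)^2$ [6].
- **(F3)** Let $U,V$ be $p\times p$ matrices with decreasingly ordered singular values $\alpha_j,\beta_j$, and let $\lambda_j$ be the eigenvalues of $UV$. If $f$ is continuous and increasing on $[0,\infty)$ and $f(e^t)$ is convex, then $\sum_jf(|\lambda_j|)\le\sum_jf(\alpha_j\beta_j)$. This combines the inequalities of Weyl and Horn [2, Chapters II and III].

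**Lemma 3.1.** *Let $s\ge e$. Let $R\ne\mathbb R^p$ be a polyhedral cone with $\gamma(R)\ge e^{-s}$, and put $K=R\cap B$. Then for every $\varepsilon\ge0$,*

$$
\gamma(R-\varepsilon K)\le\gamma(R)\exp\big(23\,\varepsilon\,\Psi(s)\big).
$$

*Proof.* **Step 1: reduction to a trace.** Let $n_1,\dots,n_N$ be the inner unit normals of the facets of $R$. Let $A_i$ be the integral of the Gaussian density over the $i$-th facet, divided by $\gamma(R)$. Choose $x_i\in K$ that maximizes $n_i^\top x$ over $K$, and put $h_i=n_i^\top x_i$. Then

$$
R-\varepsilon K\subseteq R(\varepsilon):=\{z:n_i^\top z\ge-\varepsilon h_i\text{ for all }i\}.
$$

A point of $R(\varepsilon)\setminus R$ either lies in the prism of height $\varepsilon h_i$ over some facet $i$, or is within $O(\varepsilon)$ of two different facet hyperplanes. Hence, as $\varepsilon\to0$,

$$
\gamma(R(\varepsilon))\le\gamma(R)\Big(1+\varepsilon\sum_iA_ih_i\Big)+O(\varepsilon^2).
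$$

By (F1), $\ln\gamma(R(\varepsilon))$ is concave in $\varepsilon$. Therefore, for all $\varepsilon\ge0$,

$$
\gamma(R-\varepsilon K)\le\gamma(R)\,e^{\varepsilon\operatorname{tr}H},\qquad H=\sum_iA_i\,x_in_i^\top .
$$

It remains to prove $\operatorname{tr}H\le23\Psi(s)$. Let $\lambda_1,\dots,\lambda_p$ be the complex eigenvalues of $H$.

**Step 2: the mean and covariance.** Let $m$ and $\Sigma$ be the mean and covariance of $g$ conditioned on $g\in R$. The divergence theorem gives

$$
m=\sum_iA_in_i. \tag{3.1}
$$

The conditional law has relative entropy $\ln(1/\gamma(R))\le s$ with respect to $\gamma$. Gaussian laws maximize differential entropy for a given covariance, so

$$
s\ge\tfrac12\big(\|m\|^2+\operatorname{tr}\Sigma-p-\ln\det\Sigma\big).
$$

Let $\beta_1\ge\dots\ge\beta_p$ be the eigenvalues of $\Sigma^{-1/2}$. The number $\frac12(\beta^{-2}-1)+\ln\beta$ is nonnegative and at least $\ln\beta-\frac12$. Thus

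$$
\tfrac12\|m\|^2+\sum_j\big(\ln\beta_j-\tfrac12\big)_+\le s. \tag{3.2}
$$

Since $R$ is a cone, we also have $\|m\|^2\le E[\|g\|^2\mid g\in R]=p$. Hence $\|m\|\le\mu:=\sqrt{2\min\{p,s\}}$.

**Step 3: no eigenvalue exceeds $\mu$ in modulus.** The nonzero eigenvalues of $H$ are those of the $N\times N$ matrix with entries $A_in_i^\top x_j$. These entries are nonnegative because $x_j\in R$. By (3.1), the $j$-th column sums to $m^\top x_j\le\mu$. The spectral radius is at most the largest column sum, so

$$
|\lambda_j|\le\mu\quad\text{for all }j. \tag{3.3}
$$

**Step 4: few eigenvalues are large.** Conditioned on $g\in R$, the variable $n_i^\top g$ is nonnegative and, by (F1), log-concave. So (F2) gives $\|\Sigma^{1/2}n_i\|\le n_i^\top m$. Let $\alpha_1\ge\dots\ge\alpha_p$ be the singular values of $U=H\Sigma^{1/2}$. The triangle inequality for the nuclear norm and (3.1) give

$$
\sum_j\alpha_j\le\sum_iA_i\|\Sigma^{1/2}n_i\|\le\|m\|^2 .
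$$

For $\alpha\ge0$ and $\beta>0$ we have $1+\alpha\beta\le(1+\sqrt e\,\alpha)\max\{1,\beta/\sqrt e\}$. Apply (F3) to $H=U\Sigma^{-1/2}$ with $f(t)=\ln(1+t)$, and then use (3.2):

$$
\sum_j\ln(1+|\lambda_j|)\le\sqrt e\,\|m\|^2+\sum_j\big(\ln\beta_j-\tfrac12\big)_+\le4s. \tag{3.4}
$$

**Step 5: conclusion.** By concavity, $t\le\mu\ln(1+t)/\ln(1+\mu)$ on $[0,\mu]$. Hence (3.3) and (3.4) give

$$
\operatorname{tr}H\le\sum_j|\lambda_j|\le\mu\min\Big\{p,\ \frac{4s}{\ln(1+\mu)}\Big\}.
$$

If $p\le s/\ln s$, this is at most $\mu p=\sqrt2\,\Psi(s)$. Otherwise $\mu^2\ge s/\ln s\ge\sqrt s$, so $\ln(1+\mu)\ge\frac14\ln s$. Then $\operatorname{tr}H\le16\sqrt2\,\Psi(s)\le23\Psi(s)$. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $r$ be uniform on the sphere of radius $\xi>0$. Then*

$$
P(r\text{ is not saturating})\le\frac{200\,\Lambda(p,c)}{\xi}.
$$

*Proof.* Put $\varepsilon=\sqrt{2p}/\xi$ and $\kappa(s)=23\varepsilon\Psi(s)$. We may assume $\kappa(L)\le1$, since otherwise the claimed bound exceeds one. The function $\kappa$ is continuous. Moreover, $\kappa(s)e^{-s}$ is nonincreasing for $s\ge e$, because $\Psi(s)s^{-3/2}$ and $s^{3/2}e^{-s}$ are.

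Let $P_k=\gamma\big((R_k-\varepsilon K_k)\setminus R_k\big)$ and $s_k=\ln(1/\gamma(R_k))$. We claim that

$$
P_k\le e\,\kappa(L)\max\{\gamma(R_k),e^{-L}\}. \tag{3.5}
$$

There are three cases.

- If $s_k\le L$, apply Lemma 3.1 with $s=L$, and use $e^t-1\le et$ on $[0,1]$.
- If $s_k>L$ and $\kappa(s_k)\le1$, the lemma gives $P_k\le e\kappa(s_k)e^{-s_k}\le e\kappa(L)e^{-L}$.
- Otherwise choose $s\in[L,s_k)$ with $\kappa(s)=1$. Replace the facet normals $n_i$ of $R_k$ by $(1-t)n_i+tn_1$, where $0\le t\le1$. The resulting cones contain $R_k$, and their measure varies continuously from $\gamma(R_k)$ to $1/2$. One of them has measure $e^{-s}$. Applying the lemma to it gives $P_k\le e\cdot e^{-s}=e\kappa(s)e^{-s}\le e\kappa(L)e^{-L}$.

This proves (3.5). Almost surely $g$ lies in exactly one region. If $g/\varepsilon$ is not saturating, then $g$ also lies in $R_k-\varepsilon K_k$ for some other $k$. Since $ce^{-L}=1/8$, we obtain

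$$
P(g/\varepsilon\text{ is not saturating})\le\sum_kP_k\le\tfrac98\,e\,\kappa(L).
$$

Finally, take $r=\xi g/\|g\|$. The event $\|g\|^2\le2p$ is independent of $r$ and has probability at least $1/2$. On this event $g/\varepsilon=tr$ with $t\le1$. By Proposition 2.2(3),

$$
P(r\text{ is not saturating})\le\tfrac94\,e\cdot23\sqrt2\,\frac{\Lambda}{\xi}\le\frac{200\Lambda}{\xi}.\qquad∎
$$

**Corollary 3.3.** *Under Assumption 2.1 there is a saturating $r$ with*

$$
\|r\|\le C\min\{p^2,\ \sqrt c\,L^{3/2}/\ln L\}.
$$

*Proof.* The regions depend only on the orthogonal projection onto $\operatorname{span}\{w_k-w_j\}$, and this projection does not increase norms. Apply Theorem 3.2 in this subspace, whose dimension is at most $\min\{p,c-1\}$. ∎

### 3.2. The case of known weights

We now remove the factors $\sqrt p$ and $\sqrt c$. The price is a logarithmic dependence on

$$
\Delta=\frac{\max_{k,l}\|w_k-w_l\|}{\min_{k\ne l}\|w_k-w_l\|}.
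$$

For a differentiable convex function $F$, write

$$
D_F(k,l)=F(w_k)-F(w_l)-\nabla F(w_l)^\top(w_k-w_l)\ge0 .
$$

For $a>0$ we use the smooth convex function

$$
F_a(w)=\ln E\exp\Big(\frac{w^\top g-\max_jw_j^\top g}{a}\Big).
$$

It is a Gaussian-weighted version of the universal barrier [10] of the polytope $\operatorname{conv}\{w_j\}$. Put $\rho_l=\sqrt{2\ln(2/\gamma(R_l))}$, and note that $\rho_l\ge1$.

**Lemma 3.4.** *Under Assumption 2.1, $\|\nabla F_a(w_l)\|\le\rho_l/a$. If some $x\in K_k$ satisfies $(w_k-w_l)^\top x\ge a\rho_l$, then $D_{F_a}(k,l)\ge1/300$.*

*Proof.* Let $u$ be a random vector whose density with respect to $\gamma$ is proportional to $\exp((w_l^\top u-\max_jw_j^\top u)/a)$. This expression is at most one, and it equals one on $R_l$. So the density is at most $1/\gamma(R_l)$. For $y\in B$, Jensen's inequality gives

$$
\exp\big(\rho_lE|y^\top u|\big)\le\frac{2e^{\rho_l^2/2}}{\gamma(R_l)}=e^{\rho_l^2}.
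$$

Thus $E|y^\top u|\le\rho_l$. The first claim follows because $\nabla F_a(w_l)=Eu/a$.

For the second claim, put $N=(w_k-w_l)^\top x$ and $Y=(w_k-w_l)^\top(u-Eu)/a$. Then $D_{F_a}(k,l)=\ln Ee^Y$. We show that $Y$ is not concentrated near zero.

The Lebesgue density $f$ of $u$ is locally Lipschitz and has Gaussian decay. Let $\partial_x$ denote the derivative in the direction $x$. Since $w_j^\top x\le w_k^\top x$ for all $j$, we have almost everywhere

$$
-\partial_x\ln f(u)=x^\top u+\frac{(w_{\hat k(u)}-w_l)^\top x}{a}\le|x^\top u|+\frac Na .
$$

Since $\int\partial_xf=0$, it follows that

$$
\int|\partial_xf|=2\int(-\partial_xf)_+\le2\Big(\rho_l+\frac Na\Big)\le\frac{4N}a .
$$

Let $\chi(t)=\max\{-\frac18,\min\{t,\frac18\}\}$. As $\partial_xY=N/a$, integration by parts gives

$$
\frac Na\,P\big(|Y|<\tfrac18\big)=-\int\chi(Y)\,\partial_xf\le\frac{N}{2a}.
$$

Hence $P(|Y|\ge\frac18)\ge\frac12$. The function $e^t-1-t$ is nonnegative, and it exceeds $0.007$ when $|t|\ge\frac18$. Since $EY=0$, we get $\ln Ee^Y\ge\ln1.0035>1/300$. ∎

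**Theorem 3.5.** *Under Assumption 2.1 there is a saturating $r$ with $\|r\|\le CL\ln(L\Delta)$.*

*Proof.* Rescale the weights so that their pairwise distances lie in $[1/\Delta,1]$. Put

$$
a_0=\frac1{6\sqrt L\,\Delta^2},\qquad \sigma=2\big(2+900\sqrt L\,\ln(1/a_0)\big),
$$

$$
F(w)=\|w-w_1\|^2+900\sqrt L\int_{a_0}^1F_a(w)\,da .
$$

By Lemma 3.4, $\|\nabla F(w_l)\|\le\sigma\rho_l/2$ for every $l$.

We first choose the class to be spared. The closed convex sets

$$
Q_l=\{u:\sigma w_l^\top u+F(w_l)\ge\sigma w_k^\top u+F(w_k)\text{ for all }k\}
$$

cover $\mathbb R^p$, so we can fix $l$ with $\gamma(Q_l)\ge1/c$. Let $v=\nabla F(w_l)/\sigma$, so that $\|v\|\le\rho_l/2$. The definition of $Q_l$ gives

$$
\sigma(w_l-w_k)^\top(u+v)\ge D_F(k,l)\ge0\qquad\text{for all }u\in Q_l,\ k\in[c]. \tag{3.6}
$$

In particular, $Q_l+v\subseteq R_l$.

Next we bound $\rho_l$. Let $\bar u=E[g\mid g\in Q_l]$, which lies in $Q_l$. Jensen's inequality gives

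$$
e^{\|\bar u\|^2}\le E[e^{\bar u^\top g}\mid g\in Q_l]\le c\,e^{\|\bar u\|^2/2},
$$

so $\|\bar u\|\le\sqrt{2L}$. It also gives

$$
\gamma(R_l)\ge\gamma(Q_l+v)=\int_{Q_l}e^{-v^\top u-\|v\|^2/2}\,d\gamma(u)\ge\frac1c\,e^{-v^\top\bar u-\|v\|^2/2}.
$$

Taking logarithms, we find $\rho_l\le\sqrt{2L}+\|v\|\le\sqrt{2L}+\rho_l/2$. Hence $\rho_l\le2\sqrt{2L}\le3\sqrt L$. The vector $r=\sigma(\bar u+v)$ therefore satisfies

$$
\|r\|\le2\sqrt{2L}\,\sigma\le CL\ln(L\Delta).
$$

Finally, let $k\ne l$ and $x\in K_k$, and put $N=(w_k-w_l)^\top x\in[0,1]$. Lemma 3.4 gives $D_{F_a}(k,l)\ge1/300$ whenever $a\le N/(3\sqrt L)$. For all other $a$ this quantity is nonnegative. Thus

$$
D_F(k,l)\ge\frac1{\Delta^2}+3\sqrt L\Big(\frac N{3\sqrt L}-a_0\Big)=N+\frac1{2\Delta^2}.
$$

Together with (3.6) at $u=\bar u$, this yields

$$
(w_l-w_k)^\top(x+r)\ge\frac1{2\Delta^2}>0. \tag{3.7}
$$

So $r\notin S_k$ for every $k\ne l$, and $r$ is saturating. ∎

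**Remark 3.6.** For a given dataset, an attack within this budget is easy to compute. Normalize the weights as above. For each $l$, minimize $\|r\|^2$ subject to (3.7) for all samples outside class $l$, and keep the shortest solution. These are $c$ convex quadratic programs.

If the weights solve (2.1) for data in $B$ and every class has a sample, then $\|w_k-w_l\|\ge1$ for $k\ne l$. Hence $\Delta\le2\max_l\|w_l\|$, and the budget is logarithmic in the inverse margin.

## 4. Lower Bounds for Multiclass Linear SVMs

### 4.1. A family of trained SVMs

Both lower bounds use a classifier that reports the signs of $q$ features, together with the ordered list of the $d$ features of smallest absolute value.

Fix $1\le d\le q\le p$, and regard $\mathbb R^q$ as the first $q$ coordinates of $\mathbb R^p$. Let $\Gamma$ be the group of signed permutations of these coordinates. Define $\omega\in\mathbb R^q$ by $\omega_j=\min\{j,d+1\}$. The classes are the points of the orbit $\Gamma\omega$, and their number is

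$$
c_0=\frac{2^q\,q!}{(q-d)!}\le2^qq^d .
$$

Let $b=1/(2\sqrt q)$, and let $\mathbf 1_{\ge i}$ be the indicator vector of $\{i,\dots,q\}$. Put

$$
x^i=b\Big(\mathbf 1_{\ge i}+\frac{\omega}{d+1}\Big),\qquad i\in[d].
$$

For $\pi\in\Gamma$, the class $\pi\omega$ receives the samples $\pi x^1,\dots,\pi x^d$. This is well defined because the stabilizer of $\omega$ fixes each $x^i$. The resulting dataset $T(q,d)$ lies in $B$ and has $d$ samples per class.

For $r\in\mathbb R^p$, let $r_{(1)}\le\dots\le r_{(q)}$ be the numbers $|r_1|,\dots,|r_q|$ in increasing order. Put $r_{(0)}=0$ and $\delta_i(r)=r_{(i)}-r_{(i-1)}$.

**Proposition 4.1.** *Model (2.1) is feasible for $T(q,d)$. Its solution satisfies Assumption 2.1 and has $\Delta\le16q^3$. For this classifier, $G(r)=1-1/c_0$ implies $\delta_i(r)>b$ for every $i\in[d]$.*

*Proof.* Let $\omega'\ne\omega$ be in the orbit. Then $(\omega-\omega')^\top\mathbf 1_{\ge i}\ge0$, and $(\omega-\omega')^\top\omega=\frac12\|\omega-\omega'\|^2$ is a positive integer. So the weights $w_{\omega'}=(d+1)\omega'/b$ are feasible for (2.1).

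The optimal solution is unique, and its weights lie in $\mathbb R^q$. Since $\Gamma$ preserves the problem, the solution has the form $w_{\pi\omega}=\pi v$, where $v_{d+1}=\dots=v_q$. Comparison with the feasible weights gives $\|v\|\le2q(d+1)^2\le8q^3$. The margin constraints force all pairwise distances to be at least one. Hence $\Delta\le16q^3$.

Let $\tau_1$ change the sign of the first coordinate. For $i\ge2$, let $\tau_i$ exchange coordinates $i-1$ and $i$. For $i\le\min\{d+1,q\}$ we have $\tau_i\omega\ne\omega$, so $(v-\tau_iv)^\top x^1\ge1$. These inequalities imply $0<v_1<\dots<v_{\min\{d+1,q\}}$. By the rearrangement inequality, the region $R_\omega$ consists of the vectors $z$ for which all the linear forms

$$
z_1,\quad z_2-z_1,\quad\dots,\quad z_d-z_{d-1},\qquad z_j-z_d\ \ (d<j\le q) \tag{4.1}
$$

are nonnegative. The other regions are $R_{\pi\omega}=\pi R_\omega$.

Now suppose that $\delta_i(r)\le b$ for some $i\in[d]$. By symmetry we may assume $0\le r_1\le\dots\le r_q$. Then $r\in R_\omega$, so no sample of class $\omega$ is fooled.

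At $\tau_ir$, the $i$-th form in (4.1) equals $-\delta_i(r)$ and the others are nonnegative. At $x^i$, all the forms are positive and the $i$-th exceeds $b$. Therefore $x^i+\tau_ir\in\operatorname{int}R_\omega$. Applying $\tau_i$ gives

$$
\tau_ix^i+r\in\operatorname{int}R_{\tau_i\omega}.
$$

So a sample of a second class is also unfooled, and $G(r)<1-1/c_0$. ∎

### 4.2. The case of unknown weights

**Theorem 4.2.** *Let $p\ge1$, $c\ge2$ and $\xi>0$. Let $r$ be any random vector in $\mathbb R^p$ with $\|r\|\le\xi$. There is a balanced dataset in $B$, with $2\le c_0\le c$ classes, such that the SVM trained on it by (2.1) satisfies*

$$
P\Big(G(r)=1-\frac1{c_0}\Big)\le6\exp\Big(-\frac{\Lambda(p,c)}{C\xi}\Big).
$$

*Proof.* We first estimate the gaps of a Gaussian vector. The function $t\mapsto\ln P(|g_1|>t)$ is concave on $[0,\infty)$ and has slope $-\sqrt{2/\pi}$ at zero. Thus

$$
P\big(|g_1|>t+\eta\ \big|\ |g_1|>t\big)\le e^{-\sqrt{2/\pi}\,\eta}\qquad(t,\eta\ge0).
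$$

Given $g_{(1)},\dots,g_{(i-1)}$, the other $q-i+1$ absolute values are independent copies of $|g_1|$ conditioned to exceed $g_{(i-1)}$. Since $\sum_{i\le d}(q-i+1)\ge dq/2$, we obtain

$$
P\big(\delta_i(g)>\eta\text{ for all }i\in[d]\big)\le\exp\Big(-\frac{dq\,\eta}{\sqrt{2\pi}}\Big). \tag{4.2}
$$

Now apply a uniformly random orthogonal matrix $O$, independent of $r$, to $T(q,d)$. The trained weights rotate with the data. Given $r\ne0$, the direction of $O^\top r$ is distributed as $u=g/\|g\|$. By Proposition 4.1, the probability of reaching the maximal rate is at most the probability of the event

$$
\mathcal E=\{\delta_i(u)>b/\xi\text{ for all }i\in[d]\}.
$$

The event $\|g\|\ge\sqrt p/2$ is independent of $u$. By the Paley–Zygmund inequality, its probability is at least $\frac9{16}\cdot\frac{p^2}{p^2+2p}\ge\frac3{16}$. If both events occur, then $\delta_i(g)>\sqrt p/(4\xi\sqrt q)$ for all $i\in[d]$. Hence (4.2) gives

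$$
P(\mathcal E)\le6\exp\Big(-\frac{d\sqrt{pq}}{11\,\xi}\Big).
$$

By Fubini's theorem, the same bound on the success probability holds for some fixed $O$.

It remains to choose the parameters. Let $q$ be the largest integer in $[p]$ with $4^q\le c$, or let $q=1$ if there is none. Let $d$ be the largest integer in $[q]$ with $q^{2d}\le c$. Then $c_0\le2^qq^d\le c$ and $q\le L$. Maximality gives $q\ge\min\{p,L\}/C$ and $d\ge\min\{p,L/\ln L\}/C$. Therefore $d\sqrt{pq}\ge\Lambda(p,c)/C$. ∎

Theorems 3.2 and 4.2 match. Consider the least budget at which one fixed distribution of perturbations reaches the maximal rate with probability $1/2$, against every linear SVM with at most $c$ balanced classes. This budget is $\Theta(\Lambda(p,c))$, uniformly in $p$ and $c$.

### 4.3. The case of known weights

**Theorem 4.3.** *For all $p\ge1$ and $c\ge2$ there is a balanced dataset in $B$, with $2\le c_0\le c$ classes, whose trained SVM has $\Delta\le16L^3$ and satisfies*

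$$
G(r)=1-\frac1{c_0}\quad\Longrightarrow\quad\|r\|\ge\frac1C\min\Big\{p,\frac L{\ln L}\Big\}.
$$

*Proof.* Let $d$ be the largest integer in $[p]$ with $(2d)^d\le c$. Then $\min\{p,L/\ln L\}/C\le d\le L$. Take the dataset $T(d,d)$. By Proposition 4.1, $\Delta\le16L^3$, and the maximal rate forces $r_{(i)}>i/(2\sqrt d)$ for all $i\in[d]$. Hence

$$
\|r\|^2>\frac1{4d}\sum_{i=1}^di^2\ge\frac{d^2}{12}.\qquad∎
$$

**Remark 4.4.** Let $p\ge L$. Among SVMs with $\Delta\le16L^3$, Theorems 3.5 and 4.3 place the worst-case budget between $L/(C\ln L)$ and $CL\ln L$. It is therefore $(\ln c)^{1+o(1)}$. If $\Delta$ is only polynomial in $c$, the budget is still $O(\ln^2c)$. Both lower bounds concern reaching the maximal rate exactly, and coming close to it can be cheaper.

## 5. Numerical Examples

The two examples below are solved analytically. We report no experiments on real data.

### 5.1. The direction of a weight vector

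Let $p\ge2$ and $0<\eta<1$. For each $\zeta\in\{-1,1\}^p$, take one class with the single sample $(\eta\zeta_1,\zeta_2,\dots,\zeta_p)/\sqrt p$. By symmetry, the solution of (2.1) has the form $w_\zeta=(v_1\zeta_1,\dots,v_p\zeta_p)$. The constraints reduce to $2\eta v_1\ge\sqrt p$ and $2v_j\ge\sqrt p$ for $j\ge2$. Therefore

$$
w_\zeta=\tfrac{\sqrt p}{2}\,(\zeta_1/\eta,\ \zeta_2,\dots,\zeta_p),
$$

and the regions are the orthants.

Every perturbation $r=\xi w_\zeta/\|w_\zeta\|$ of the form proposed in [13] has $|r_j|<\xi\eta$ for $j\ge2$. If $\xi\le1/(\eta\sqrt p)$, it can change only the first sign of a sample, so $G(r)\le1/2$. In contrast, $\xi(1,\dots,1)/\sqrt p$ reaches $1-2^{-p}$ for every $\xi>1$. The table shows the case $p=9$, $c=512$, $\eta=10^{-6}$, where $\Lambda<35$.

| Direction | Budget $\xi$ | Fooling rate |
|---|---|---|
| $w_\zeta$, for any class $\zeta$ | up to $3\times10^5$ | at most $1/2$ |
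| uniformly random | $3\times10^5$ | $511/512$ with probability above $0.97$, by Theorem 3.2 |
| $(1,\dots,1)$ | $1.01$ | $511/512$ |

### 5.2. The role of $\Delta$

Inequality (3.7) is stronger than saturation, because one fixed class outscores the original class at every point. For this stronger property, a polylogarithmic bound must depend on $\Delta$.

In the plane, let $\alpha_j=\pi j/n$ and $n_j=(-\sin\alpha_j,\cos\alpha_j)$, where $n\ge2$. Take as weights the $c=2n$ gradients of the convex function $\sum_{j=0}^{n-1}M^{-j}|n_j^\top x|$. The regions are $2n$ equal sectors. As $M\to\infty$, the direction of $w_l-w_k$ tends to a normal of the lowest-indexed line that separates the two sectors.

Suppose that for arbitrarily large $M$ there are $l$ and $r$, with $\|r\|\le\xi$, such that $(w_l-w_k)^\top(x+r)\ge0$ for all $k$ and $x\in K_k$. Pass to a subsequence on which $l$ is fixed and $r$ converges. By symmetry, we may assume that $R_l$ is the sector between the angles $\alpha_j$ and $\alpha_{j+1}\le\pi$. In the limit:

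- $x=0$ gives $r\in R_l$;
- $x=(0,-1)$ gives $r_2\ge1$;
- $x=(-1,0)$, taken in the last upper sector, gives $\sin\alpha_{j+1}\le|n_{j+1}^\top r|\le\pi\xi/n$. If $j=n-1$, this holds trivially.

Hence $1\le r_2\le\xi(\sin\alpha_{j+1}+\pi/n)\le\pi\xi(\xi+1)/n$. So $\xi\ge\sqrt{c/(2\pi)}-1$, although Corollary 3.3 provides a saturating perturbation of constant norm.

## 6. Conclusions

We have quantified the budget that a uAP needs in order to reach the maximal fooling rate of a multiclass linear SVM on balanced data. Without knowledge of the weights, the worst-case budget is $\Theta(\Lambda(p,c))$, and a random direction is optimal up to a constant. With knowledge of well-conditioned weights, it is $(\ln c)^{1+o(1)}$ in high dimension, and convex quadratic programming finds an attack within this budget.

One case remains open. For known weights with unrestricted $\Delta$ and $p$, our bounds are $\Omega(L/\ln L)$ and $O(\sqrt c\,L^{3/2}/\ln L)$. Section 5.2 shows that a polylogarithmic bound in that case cannot come from comparisons with a single class.
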